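# The Exact Minimax Mistake Bound of Online Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online transfer learning (OTL) uses a source classifier $\mathbf v$ to reduce the number of mistakes $M$ on a target stream. The main theorem of Zhao, Hoi, Wang and Li states that $M\le 4\min\{\Sigma_{\mathbf v},\Sigma_{\mathbf w}\}+8\ln 2$, where $\Sigma$ is a cumulative clipped square loss and $\mathbf w$ is a learner trained from scratch. They left open exactly how much the source can help. We answer this question for the same non-convex loss. Suppose that instances lie in the unit ball and that some classifier within distance $D$ of $\mathbf v$ has loss at most $\Sigma$. In high enough dimension, the optimal deterministic mistake bound is then exactly $\lfloor(2\sqrt\Sigma+D)^2\rfloor$, for every $\mathbf v$, $\Sigma$ and $D$. If the target has norm $U$ and makes an angle $\theta$ with the source, the same formula holds with $D=U\sin\theta$. Randomization halves the value, up to rounding. We also find the exact value across heterogeneous domains, and give a parameter-free strategy whose guarantee implies the original theorem. Our algorithms are not computationally efficient.

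**Keywords:** Transfer learning; Online learning; Minimax mistake bounds

## 1. Introduction

Transfer learning tries to make a new task easier by reusing what was learnt on an old one. In online transfer learning [1,2], the old task is represented only by a linear classifier $\mathbf v$, and the examples of the new task must be classified one at a time. Zhao, Hoi, Wang and Li [1] combine $\mathbf v$ with a Passive–Aggressive (PA) learner $\mathbf w_t$ started from zero. Their Theorem 1 states that
$$M\le 4\min\{\Sigma_{\mathbf v},\Sigma_{\mathbf w}\}+8\ln 2. \tag{1}$$
In the remark that follows it, they pose the challenge of finding a bound that says exactly how much the source helps.

Two examples show what such a bound must capture. The first is a user whose notion of spam differs slightly from that of a general filter. Both $\Sigma_{\mathbf v}$ and $\Sigma_{\mathbf w}$ can be large even though a small correction $\mathbf u$ of $\mathbf v$ is perfect. The bound should therefore hold against every $\mathbf u$. The second is a user who occasionally mislabels an obvious message. The clipped loss in (1) charges a constant for this, whereas the usual convex losses grow with the confidence of the classifier. The bound should therefore keep the clipped loss.

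We meet both requirements. For every $\delta\in(0,1)$ we give a deterministic algorithm such that
$$M\le \frac{4\Sigma_{\mathbf u}}{1-\delta}+\frac{\|\mathbf u-\mathbf v\|^2}{\delta}\qquad\text{for all }\mathbf u. \tag{2}$$
With the best $\delta$, this matches the classical lower bound exactly.

The difficulty is that the worst sequences leave no slack. A robust learner must reserve some weight for the possibility that the current example is an outlier. Yet on orthonormal instances it cannot afford to waste any weight. We resolve this by letting the comparator perform a random walk in the analysis, which recovers the reserved weight. Occasional second-order updates pay for the variance of the walk.

Section 2 discusses earlier work. Section 3 gives the algorithm and the exact values on homogeneous and heterogeneous domains. Section 4 removes the parameters, and Section 5 concludes. The remaining proofs are in Appendix A.

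## 2. Related work

Our results touch on *online transfer learning* and on *mistake bounds with noise*.

The ensemble approach to OTL has been extended to several sources [3,4], and a Bayesian theory exists for stochastic data [5]. Starting or centring a learner at the source is a standard idea [1,6]. For convex Lipschitz losses, Denevi et al. [7] obtain parameter-free regret of order $\|\mathbf u-\mathbf v\|\sqrt T$, up to a logarithmic factor. Vovk's Aggregating Algorithm [8] already reduces $8\ln2$ in (1) to $2\ln 2$, and we claim no novelty for that constant.

The closest mistake bounds use the *unclipped* squared hinge loss $H_{\mathbf u}=\sum_t[1-y_t\mathbf u^\top\mathbf x_t]_+^2$. Freund and Schapire [9] prove $M\le(\sqrt{H_{\mathbf u}}+\|\mathbf u\|)^2$ for the Perceptron; see [10] for regression and [11] for other powers of the hinge loss. The analysis of PA-II [12], started at $\mathbf v$, gives (2) with $H_{\mathbf u}$ in place of $4\Sigma_{\mathbf u}$. We always have $4\Sigma_{\mathbf u}\le H_{\mathbf u}$, and one example can make the gap arbitrarily large.

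For bounded losses, the general methods lose constant or logarithmic factors. One method branches on guesses of the noisy examples [13,14]. The bound of Filmus et al. [15] for a class of Littlestone dimension $d$ and $K$ noisy examples is $2K+\Theta(d)+O(\sqrt{Kd})$. Another method aggregates over a Gaussian prior, as in [16]. Applied to our problem with prior variance $a$, its standard analysis gives $M\le4\Sigma+aM+D^2/a$. After tuning, this is $(D+\sqrt{4\Sigma+D^2})^2$, which is up to four times the optimum. We know of no earlier exact result for the clipped loss.

We borrow branching from [13], the basic step from PA-II [12], the matrix update from second-order classifiers [17], and exponential weighting from [8]. Our lower bound is the classical orthogonal construction (cf. [10]). The new ingredients are the branching rule and its analysis by a moving comparator.

## 3. Optimal Online Transfer Learning

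### 3.1. Problem formulation

The learner is given $\mathbf v\in\mathbb R^m$. In round $t$ it sees $\mathbf x_t$, predicts a label, and receives $y_t\in\{-1,+1\}$. We normalize so that $\|\mathbf x_t\|\le1$. As in [1], let $\Pi(z)=\max\{0,\min\{1,\frac{z+1}2\}\}$ and
$$\Sigma_{\mathbf u}=\sum_t\big(\Pi(\mathbf u^\top\mathbf x_t)-\Pi(y_t)\big)^2 .$$
The loss $\Sigma_{\mathbf w}$ is defined in the same way from the scores $\mathbf w_t^\top\mathbf x_t$. Equivalently,
$$4\Sigma_{\mathbf u}=\sum_t\phi(y_t\mathbf u^\top\mathbf x_t),\qquad \phi(z)=\min\{[1-z]_+^2,\,4\}.$$
We write $L_{\mathbf u}(S)$ for the last sum taken over a list $S$ of examples.

The function $\phi$ is nonincreasing. Since $\phi(z)=\min\{4,\min_{b\ge1}(z-b)^2\}$, the function $\phi(z)-z^2$ is concave. Hence every bounded random variable $Z$ satisfies
$$\mathbb E\,\phi(Z)\le\phi(\mathbb EZ)+\operatorname{Var}Z. \tag{3}$$

### 3.2. The exact bound on homogeneous domains

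We call a positive function $W$ of finite lists of examples a *potential* if $W(\emptyset)\le1$ and, for all $S$ and $\mathbf x$,
$$W(S+(\mathbf x,+1))+W(S+(\mathbf x,-1))\le2W(S). \tag{4}$$
Here $+$ appends an example. Every potential defines a learner.

> **Algorithm 1** Prediction with a potential $W$.
>
> Start with $S=\emptyset$. In round $t$, predict a label $y$ that maximizes $W(S+(\mathbf x_t,y))$. After a mistake, append $(\mathbf x_t,y_t)$ to $S$.

By (4), a mistake cannot increase $W(S)$. So at all times
$$|S|=M\quad\text{and}\quad W(S)\le1. \tag{5}$$

Our potential is the total weight of an ensemble. A member $(\omega,\mathbf h,P)$ consists of a weight, a classifier and a positive definite matrix $P\preceq I$. Given an example with $\mathbf s=y\mathbf x\ne0$, the member computes
$$r=\sqrt{\phi(\mathbf h^\top\mathbf s)},\quad q=\mathbf s^\top P\mathbf s,\quad p=\frac1{1+q},\quad g=qp^2,\quad \alpha=pr,\quad n=e^{-pr^2/2}.$$
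Thus $0<q\le1$, $g=p(1-p)\le\frac14$, $r=(1+q)\alpha$ and $q\alpha^2=gr^2$. The member reads two more numbers from the following table.

| $r$ | $0$ | $(0,1.1]$ | $(1.1,1.4]$ | $(1.4,1.75]$ | $(1.75,2]$ |
|---|---|---|---|---|---|
| $\gamma$ | $0$ | $gr^2/2$ | $0$ | $0$ | $0$ |
| $k$ | not used | $1/(gr^2)$ | $1/g$ | $1/(4g)$ | $1$ |

For $r>0$, put $c_k=k^k/(k+1)^{k+1}$ and
$$J=c_k\exp\Big(-2+k\big(\alpha r-\tfrac{\alpha^2}2+\gamma-2\big)+\tfrac{qk^2\alpha^2}2\Big). \tag{6}$$
For $0<r\le1.1$, also put $\rho=J/n$ and $\pi=1-e^{-\gamma}-\rho$.

> **Algorithm 2** The potential $W_{\mathbf c,a}(S)$, for $\mathbf c\in\mathbb R^m$ and $0<a\le1$.
>
> Start with the single member $(1,\mathbf c,aI)$. Process the examples of $S$ in order, skipping those with $\mathbf x=0$. At each example, replace every member by its children
> $$\big(e^{p/2}\nu\,\omega,\ \ \mathbf h+\tau P\mathbf s,\ \ (P^{-1}+\beta\,\mathbf s\mathbf s^\top)^{-1}\big),$$
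> where the mass $\nu$, the step $\tau$ and the coefficient $\beta$ are as follows.
>
> - *Plain child*, always: $(\nu,\tau,\beta)=(ne^{-\gamma},\ \alpha,\ 0)$.
> - *Retreating child*, if $r>0$: $(\nu,\tau,\beta)=(J,\ -k\alpha,\ 0)$.
> - *Second-order child*, if $0<r\le1.1$: $(\nu,\tau,\beta)=(n\pi,\ \alpha+(k+1)\alpha\rho/\pi,\ 1/\pi)$.
>
> Return the total weight of the final ensemble.

The plain child takes a PA-II step. The retreating child bets that the example is an outlier. The next lemma contains everything we need about one branching step.

**Lemma 1.** *Fix a member and an instance $\mathbf x\neq0$.*

*(i) If $0<r\le1.1$, then $\pi>0$ and the numbers $\nu/n$ form a probability distribution on the three children. Under this distribution,*
$$\mathbb E\tau=\alpha,\qquad\mathbb E\beta=1,\qquad\mathbb E(\tau-\alpha)^2\le\frac{\pi}{4(\pi+q)}.$$

*(ii) The masses of all children, summed over both labels, total at most $2e^{-p/2}$.*

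*(iii) Let $z\in\mathbb R$ and $d=z-\mathbf h^\top\mathbf s$. Unless both $0<r\le1.1$ and $|z|\le1$ hold,*
$$\sum_{\text{children with }\beta=0}\nu\,e^{\tau d-q\tau^2/2}\ \ge\ e^{-\phi(z)/2}.$$

The lemma is proved in Appendix A.1. It leads to the central estimate of the paper.

**Proposition 1.** *$W_{\mathbf c,a}$ is a potential, and for every list $S$ and every $\mathbf u$,*
$$2\ln W_{\mathbf c,a}(S)\ \ge\ \frac{|S|}{1+a}-L_{\mathbf u}(S)-\frac{\|\mathbf u-\mathbf c\|^2}a. \tag{7}$$

**Proof.** Lemma 1(ii) gives (4). An example with $\mathbf x=0$ leaves the left side of (7) unchanged and decreases the right side, so assume there are none. Fix $S$, with signed instances $\mathbf s_1,\dots,\mathbf s_{|S|}$.

We choose a random line of descendants $(\omega_t,\mathbf h_t,P_t)$ of the initial member, together with random comparators $\mathbf u_t$ starting from $\mathbf u_1=\mathbf u$. At step $t$, put $z_t=\mathbf u_t^\top\mathbf s_t$ and $d=z_t-\mathbf h_t^\top\mathbf s_t$.

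- *Case 1: $0<r\le1.1$ and $|z_t|\le1$.* Choose a child with probability $\nu/n$, and set $\mathbf u_{t+1}=\mathbf u_t+(\tau-\alpha)P_t\mathbf s_t$.
- *Case 2: otherwise.* Choose among the children with $\beta=0$, with probability proportional to $\nu e^{\tau d-q\tau^2/2}$, and set $\mathbf u_{t+1}=\mathbf u_t$.

Let $\nu_t$ be the mass of the chosen child and $\kappa_t$ its conditional probability. Let $p_t,q_t$ be the values of $p,q$ at step $t$, and let $\mathbb E_t$ denote expectation given the earlier choices. Put $\Delta_t=(\mathbf u_t-\mathbf h_t)^\top P_t^{-1}(\mathbf u_t-\mathbf h_t)$. We claim that
$$\mathbb E_t\big[2\ln(\kappa_t/\nu_t)+\Delta_{t+1}-\Delta_t\big]\le\phi(z_t). \tag{8}$$

In Case 1, every child has $\mathbf u_{t+1}-\mathbf h_{t+1}=\mathbf u_t-\mathbf h_t-\alpha P_t\mathbf s_t$. Hence
$$\Delta_{t+1}-\Delta_t=-2\alpha d+q\alpha^2+\beta(d-q\alpha)^2 .$$
Also $2\ln(\kappa_t/\nu_t)=pr^2$ and $\mathbb E_t\beta=1$. Since $r=(1+q)\alpha=1-\mathbf h_t^\top\mathbf s_t$, the left side of (8) equals $(r-d)^2=(1-z_t)^2=\phi(z_t)$.

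In Case 2, $\Delta_{t+1}-\Delta_t=-2\tau d+q\tau^2$. The bracket in (8) therefore equals $-2$ times the logarithm of the sum in Lemma 1(iii), and (8) follows.

Next we bound the cost of moving the comparator. By Lemma 1(i), $(\mathbf u_t)$ is a martingale. In Case 1, the Sherman–Morrison formula gives
$$\mathbb E_t[P_t-P_{t+1}]=\frac{\pi}{\pi+q}\,P_t\mathbf s_t\mathbf s_t^\top P_t .$$
So Lemma 1(i) shows that the conditional covariance of $\mathbf u_{t+1}-\mathbf u_t$ is at most $\frac14\mathbb E_t[P_t-P_{t+1}]$ in the semidefinite order. In Case 2 both matrices vanish. Martingale increments are uncorrelated, so
$$\operatorname{Cov}(\mathbf u_t)\preceq\tfrac14(aI-\mathbb EP_t).$$
The vector $\mathbf s_t$ is not random, $\|\mathbf s_t\|\le1$, and $0<q_t\le a\le1$. Therefore
$$\operatorname{Var}z_t\le\tfrac14\mathbb E[a-q_t]\le\mathbb E\frac{a-q_t}{(1+a)(1+q_t)}=\mathbb Ep_t-\frac1{1+a}.$$
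Together with (3), this gives
$$\mathbb E[p_t-\phi(z_t)]\ge\frac1{1+a}-\phi(\mathbf u^\top\mathbf s_t). \tag{9}$$

Finally, $\mathbb E\prod_te^{p_t/2}\nu_t/\kappa_t$ is the total weight of those final members that can be chosen, so it is at most $W_{\mathbf c,a}(S)$. Jensen's inequality, (8) and $\Delta_{|S|+1}\ge0$ give
$$2\ln W_{\mathbf c,a}(S)\ge\sum_t\mathbb E\big[p_t-2\ln(\kappa_t/\nu_t)\big]\ge\sum_t\mathbb E[p_t-\phi(z_t)]-\Delta_1 .$$
Now apply (9) and $\Delta_1=\|\mathbf u-\mathbf c\|^2/a$. □

A rescaling removes the restriction $a\le1$. For $\delta\in(0,1)$, define
$$(W^{\mathbf c,\delta},\ \mu_\delta)=\begin{cases}\big(W_{\mathbf c,\ \delta/(1-\delta)},\ \ 1-\delta\big)&\text{if }\delta\le\frac12,\\[2pt] \big(W_{\mathbf c/(2\delta),\ 1},\ \ \frac1{4\delta}\big)&\text{if }\delta>\frac12.\end{cases}$$

**Proposition 2.** *For every list $S$ and every $\mathbf u$,*
$$|S|-\frac2{\mu_\delta}\ln W^{\mathbf c,\delta}(S)\ \le\ \frac{L_{\mathbf u}(S)}{1-\delta}+\frac{\|\mathbf u-\mathbf c\|^2}\delta. \tag{10}$$

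The proof is in Appendix A.2. We can now state the mistake bound.

**Theorem 1.** *Let $\delta\in(0,1)$. On every sequence, Algorithm 1 with the potential $W^{\mathbf v,\delta}$ satisfies*
$$M\le\frac{4\Sigma_{\mathbf u}}{1-\delta}+\frac{\|\mathbf u-\mathbf v\|^2}\delta\qquad\text{for all }\mathbf u\in\mathbb R^m .$$

**Proof.** Combine (5), (10) and $L_{\mathbf u}(S)\le4\Sigma_{\mathbf u}$. □

This bound cannot be improved. The *value* of a class of sequences is the infimum, over learners, of the worst-case expected number of mistakes on that class.

**Theorem 2.** *Let $\Sigma,D\ge0$, $B=(2\sqrt\Sigma+D)^2$ and $m\ge\lfloor B\rfloor+2$. Consider the sequences on which $\Sigma_{\mathbf u}\le\Sigma$ for some $\mathbf u\in\mathcal U$, where either*

*(a) $\mathcal U=\{\mathbf u:\|\mathbf u-\mathbf v\|\le D\}$, or*

*(b) $\mathcal U$ is the set of vectors of norm $U$ at angle $\theta$ to $\mathbf v\ne0$, and $D=U\sin\theta$.*

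*The value for deterministic learners is exactly $\lfloor B\rfloor$. The value for randomized learners lies in $[\lfloor B\rfloor/2,\ B/2]$. The upper bounds hold in every dimension.*

**Proof.** Let $\mathbf c=\mathbf v$ in case (a), and $\mathbf c=U\cos\theta\cdot\mathbf v/\|\mathbf v\|$ in case (b). Then $\mathcal U$ lies within distance $D$ of $\mathbf c$, and
$$\inf_{0<\delta<1}\Big(\frac{4\Sigma}{1-\delta}+\frac{D^2}\delta\Big)=B.$$
Choose $\delta$ so that the bracket is less than $\lfloor B\rfloor+1$. Theorem 1, with centre $\mathbf c$, gives $M\le\lfloor B\rfloor$.

For the randomized upper bound, let $\Psi(S)$ be the left side of (10), and put $\psi_y=\Psi(S+(\mathbf x_t,y))-\Psi(S)$. By (4) and the AM–GM inequality, $\psi_{+1}+\psi_{-1}\ge2$. Predict $-y$ with probability
$$\frac{[\psi_y]_+}{[\psi_{+1}]_++[\psi_{-1}]_+}\le\frac{[\psi_y]_+}2,$$
and append $(\mathbf x_t,y_t)$ to $S$ exactly when $\psi_{y_t}>0$. Since $\Psi(\emptyset)=0$, the error probabilities sum to at most $\Psi(S)/2$. Apply (10) and take the infimum over $\delta$.

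For the lower bounds, assume $T=\lfloor B\rfloor\ge1$. Take orthonormal vectors $\mathbf e_1,\dots,\mathbf e_{T+1}$ orthogonal to $\mathbf v$, and present $\mathbf x_t=\mathbf e_t$ for $t\le T$. Let $b=\min\{1,D/\sqrt T\}$. For any labels, the vector
$$\mathbf u=\mathbf c+b\sum_{t\le T}y_t\mathbf e_t+\sqrt{D^2-Tb^2}\;\mathbf e_{T+1}$$
belongs to $\mathcal U$, and $4\Sigma_{\mathbf u}=T(1-b)^2=[\sqrt T-D]_+^2\le4\Sigma$. So every labelling is allowed. Contradicting a deterministic learner forces $T$ mistakes. Uniformly random labels force $T/2$ expected mistakes on any learner. □

**Remark.** Theorem 2 answers the question raised in [1]. Without a source, a target of norm at most $U$ costs $\lfloor(2\sqrt\Sigma+U)^2\rfloor$ mistakes, by (a) with $\mathbf v=0$. By (b), a source at angle $\theta$ replaces $U$ with $U\sin\theta$, and no learner can gain more in the worst case.

The improvement over (1) and over the PA-II bound can be arbitrarily large. Take orthonormal $\mathbf e_0,\dots,\mathbf e_N$ and $\mathbf v=\mathbf e_1+\dots+\mathbf e_N$. Present $(\mathbf e_i,+1)$ for $1\le i\le N$, then $N$ copies of $(\mathbf e_0,+1)$, then $(\mathbf v/\sqrt N,-1)$. Both $4\Sigma_{\mathbf v}$ and $4\Sigma_{\mathbf w}$ are at least $N$. The last example forces $\sqrt{H_{\mathbf u}}+\|\mathbf u-\mathbf v\|\ge\sqrt N$ for every $\mathbf u$, so the PA-II bound is also at least $N$. Theorem 1 with $\delta=1/3$ and $\mathbf u=\mathbf v+\mathbf e_0$ gives $M\le9$.

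Bound (1) was proved by controlling the cumulative clipped loss of a real-valued forecast. The PA-II analysis also controls the learner's cumulative loss. That route cannot give Theorem 1, because the corresponding loss bound is false.

**Proposition 3.** *Let $0<\delta\le1/12$. There is a source $\mathbf v\in\mathbb R^2$ for which no forecaster with real outputs $f_t$ guarantees*
$$\sum_t\phi(y_tf_t)\le\frac{4\Sigma_{\mathbf u}}{1-\delta}+\frac{\|\mathbf u-\mathbf v\|^2}\delta\qquad\text{for all sequences and all }\mathbf u.$$

The proof is in Appendix A.3.

### 3.3. The exact bound across heterogeneous domains

In the heterogeneous setting of [1], an instance $\mathbf x_t=(\mathbf x_{1,t},\mathbf x_{2,t})$ has old and new features, and $\mathbf v$ acts only on the old ones. In this subsection we assume $\|\mathbf x_{i,t}\|\le R_i$ for $i=1,2$, in place of $\|\mathbf x_t\|\le1$.

**Theorem 3.** *Let $R_i,D_i>0$, $\Sigma\ge0$ and $T=\lfloor(2\sqrt\Sigma+R_1D_1+R_2D_2)^2\rfloor$. Suppose both views have dimension greater than $T$. Consider the sequences on which some $\mathbf u=(\mathbf u_1,\mathbf u_2)$ has $\|\mathbf u_1-\mathbf v\|\le D_1$, $\|\mathbf u_2\|\le D_2$ and $\Sigma_{\mathbf u}\le\Sigma$. Their value for deterministic learners is exactly $T$.*

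**Proof.** Let $D=R_1D_1+R_2D_2$ and $\lambda_i=\sqrt{D_i/(R_iD)}$. Multiply view $i$ of each instance by $\lambda_i$, and divide view $i$ of each classifier by $\lambda_i$. Scores are unchanged, and instances now have norm at most $1$. The comparator lies within distance $D$ of $(\mathbf v/\lambda_1,0)$. So Theorem 2 gives the upper bound.

For the lower bound, assume $T\ge1$ and present $\mathbf x_t=(R_1\mathbf e_t,R_2\mathbf e'_t)$ for $t\le T$. Here both families are orthonormal and $\mathbf e_t\perp\mathbf v$. With $b=\min\{1,D/\sqrt T\}$, take
$$\mathbf u_1=\mathbf v+\frac{bD_1}D\sum_ty_t\mathbf e_t,\qquad \mathbf u_2=\frac{bD_2}D\sum_ty_t\mathbf e_t' .$$
The norm constraints hold and every margin equals $b$. As before, every labelling is allowed. □

## 4. Application to transfer with unknown parameters

In practice, neither the quality of the source nor its correct scale is known. A standard mixture of potentials removes the need to know them.

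Let $f_t$ be any score available before the label, and store it with the example. Vovk's weight [8],
$$\exp\Big(\tfrac12\sum_{t\in S}\big(1-\phi(y_tf_t)\big)\Big),$$
satisfies (4), because $e^{-\zeta^2/2}\cosh\zeta\le1$ for $\zeta=\min\{|f_t|,1\}$. Let $V_{\mathbf v}$ and $V_{\mathbf w}$ be these potentials for the source and for the PA learner of [1], which is run on the whole stream. For $\mathbf v\neq0$, put $\hat{\mathbf v}=\mathbf v/\|\mathbf v\|$ and
$$W^*=\frac{V_{\mathbf v}+V_{\mathbf w}}3+\sum_{Q\ge2}\frac1{6Q^5}\sum_{i=1}^{Q-1}\ \sum_{|j|\le Q^2}W^{\,j\hat{\mathbf v}/Q,\ i/Q}.$$
The coefficients sum to at most $\frac23+\sum_{Q\ge2}\frac1{3Q^2}<1$, and every potential is at most $2^{|S|}$. So the series converges and $W^*$ is a potential.

**Theorem 4.** *Algorithm 1 with the potential $W^*$ satisfies*
$$M\le4\min\{\Sigma_{\mathbf v},\Sigma_{\mathbf w}\}+2\ln3 .$$
*Simultaneously, for every $\mathbf u$, with $\theta$ its angle to $\mathbf v$,*
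$$M\le\big(2\sqrt{\Sigma_{\mathbf u}}+\|\mathbf u\|\sin\theta\big)^2+40\ln\Big\lceil\big(2+2\sqrt{\Sigma_{\mathbf u}}+\|\mathbf u\|\big)^2\Big\rceil+17 .$$

**Proof.** By (5), $V_{\mathbf v}(S)\le3$ and $V_{\mathbf w}(S)\le3$. This gives the first bound.

For the second, let $D=\|\mathbf u\|\sin\theta$ and $B=(2\sqrt{\Sigma_{\mathbf u}}+D)^2$. Let $Q$ be the integer inside the logarithm, so that $Q\ge B+4$ and $Q\ge\|\mathbf u\|$. Some centre $\mathbf c=j\hat{\mathbf v}/Q$ with $|j|\le Q^2$ has $\|\mathbf u-\mathbf c\|^2\le D^2+1/(4Q^2)$.

Let $\delta_*=D/\sqrt B$, or $\delta_*=0$ if $B=0$. Take $\delta=(1+\lfloor(Q-2)\delta_*\rfloor)/Q$. Then $\delta\ge\frac{Q-2}Q\delta_*$, $1-\delta\ge\frac{Q-2}Q(1-\delta_*)$ and $\delta\ge1/Q$. So the right side of (10) is at most
$$\frac{QB}{Q-2}+\frac1{4Q}\le B+2+\frac1{16}.$$
By (5), $W^{\mathbf c,\delta}(S)\le6Q^5$. Since $\mu_\delta\ge1/4$, inequality (10) gives $M\le B+2+\frac1{16}+8\ln(6Q^5)\le B+40\ln Q+17$. □

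The first bound implies (1). The second comes within an additive logarithmic term of the value in Theorem 2(b), for all $\Sigma$, $U$ and $\theta$ at once.

## 5. Conclusion

We determined the deterministic minimax number of mistakes in online transfer learning under the clipped loss of [1], on both homogeneous and heterogeneous domains. A source at angle $\theta$ to the target multiplies the effective norm of the target by exactly $\sin\theta$. Clipping the comparator's loss costs no mistakes in the worst case, although it does break the corresponding bound on cumulative loss.

These results concern mistakes and not computation. The ensemble can have $3^M$ members, and $W^*$ is an infinite series. It remains open how close polynomial-time learners can come to the optimum, and what the value is in low dimension.

## Appendix A

### A.1. Proof of Lemma 1

We have $c_k=\frac1k(1+\frac1k)^{-(k+1)}\le\frac1{ek}$ and $\alpha r-\alpha^2/2\le r^2/2$. So (6) gives
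$$J\le\frac1k\exp\Big(-3+k\gamma-k\Big[2-\frac{r^2}2(1+gk)\Big]\Big). \tag{11}$$

**Part (i).** Here $k=1/(q\alpha^2)\ge4/1.21>3.3$ and $\gamma=1/(2k)$. The bracket in (11) equals $(3-r^2)/2\ge0.895$, and $n\ge e^{-0.605}$. Hence
$$k\rho\le e^{-1.895-0.895k}\le0.008 .$$
The function $(k+1)^2k^{-1}e^{-0.895k}$ decreases for $k\ge3.3$, so
$$(k+1)^2\rho\le\frac{4.3^2}{3.3}\cdot0.008<0.045 .$$
Moreover,
$$\pi\ge\frac1{2k}-\frac1{8k^2}-\frac{0.008}k\ge\frac{0.45}k=0.45\,q\alpha^2>0 .$$
The three probabilities are $e^{-\gamma}$, $\rho$ and $\pi$, which sum to one. The corresponding values of $\tau-\alpha$ are $0$, $-(k+1)\alpha$ and $(k+1)\alpha\rho/\pi$. Thus $\mathbb E\tau=\alpha$ and $\mathbb E\beta=1$. Since $\rho/\pi<0.02$,
$$\mathbb E(\tau-\alpha)^2=(k+1)^2\rho\,\alpha^2(1+\rho/\pi)\le0.05\,\alpha^2 .$$
On the other hand, $\alpha^2\le1.21$ gives
$$\frac\pi{4(\pi+q)}\ge\frac{0.45\,\alpha^2}{4(1+0.45\,\alpha^2)}\ge0.07\,\alpha^2 .$$

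**Part (ii).** Let $\zeta=\min\{|\mathbf h^\top\mathbf x|,1\}$. The two labels give the same $q$, and they give $r=1-\zeta$ and $r=1+\zeta$. The total mass for a label is $n$ if $r\le1.1$, and $n+J$ otherwise. The two values of $n$ sum to $2e^{-p/2}-G(\zeta)$, where
$$G(\zeta)=2e^{-p/2}\big(1-e^{-p\zeta^2/2}\cosh p\zeta\big).$$
It suffices to show that $G\ge0$, and that $J\le G(\zeta)$ when $r=1+\zeta>1.1$.

We use two lower bounds on $G$. First, $\cosh x\le e^{x^2/2}$ and $1-e^{-x}\ge xe^{-x/2}$ for $x\ge0$. With $g=p-p^2\le1-p$, these give
$$G(\zeta)\ge g\zeta^2e^{-p/2-g\zeta^2/4}\ge e^{-1/2}g\zeta^2. \tag{12}$$

Second,
$$G'(\zeta)=2p\,e^{-p/2-p\zeta^2/2}(\zeta\cosh p\zeta-\sinh p\zeta).$$
The last factor has a power series in $\zeta$ with nonnegative coefficients. For $\zeta\le1$, its first two terms total at least $\zeta^3(1-p+p^2/3)$. With $\bar p=1-p\in[0,\frac12]$, we have $p(1-p+p^2/3)=(1-\bar p^3)/3$ and
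$$e^{\bar p/2}(1-\bar p^3)\ge(1+\bar p/2)(1-\bar p^3)\ge1.$$
Hence $G'(\zeta)\ge\frac23e^{-1/2}\zeta^3e^{-\zeta^2/2}$. Also
$$(\zeta^4e^{-\zeta^2/3})'=4\zeta^3(1-\zeta^2/6)e^{-\zeta^2/3}\le4\zeta^3e^{-\zeta^2/2}.$$
Integrating from $0$ gives
$$G(\zeta)\ge\tfrac16\zeta^4e^{-1/2-\zeta^2/3}. \tag{13}$$

Now we bound $J$ in the three ranges of $r$.

- If $1.1<r\le1.4$, then $k=1/g\ge4$ and the bracket in (11) is $2-r^2>0$. So $J\le g\,e^{4r^2-11}$.
- If $1.4<r\le1.75$, then $k=1/(4g)\ge1$ and the bracket is $2-5r^2/8>0$. So $J\le4g\,e^{5r^2/8-5}$.
- If $1.75<r\le2$, then $k=1$. Since $(1+3q)/(1+q)^2\le9/8$, equation (6) gives $J=\frac14\exp\big(-4+\frac{r^2(1+3q)}{2(1+q)^2}\big)\le\frac14e^{9r^2/16-4}$.

Compare the first two bounds with (12) and the third with (13). After taking logarithms, it remains to check the following inequalities, with $r=1+\zeta$. Each left side is convex in $\zeta$ and each right side is concave, so the endpoints suffice. Values are rounded to three decimals.

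| Range of $\zeta$ | Inequality | Left endpoint | Right endpoint |
|---|---|---|---|
| $[0.1,0.4]$ | $4r^2-11\le2\ln\zeta-\frac12$ | $-6.160<-5.105$ | $-3.160<-2.333$ |
| $[0.4,0.75]$ | $\frac58r^2-5+\ln4\le2\ln\zeta-\frac12$ | $-2.389<-2.333$ | $-1.700<-1.075$ |
| $[0.75,1]$ | $\frac9{16}r^2-4-\ln4\le4\ln\zeta-\frac{\zeta^2}3-\frac12-\ln6$ | $-3.664<-3.630$ | $-3.136<-2.625$ |

**Part (iii).** If $r=0$, the sum equals $1$ and the claim holds. Let $r>0$ and $\bar z=1-r+d$. Then $\bar z=z$ if $\mathbf h^\top\mathbf s\ge-1$, and $\bar z>z$ otherwise. As $\phi$ is nonincreasing, it suffices to bound the sum from below by $e^{-\phi(\bar z)/2}$.

Put $\Lambda=\alpha(1-\bar z)-\alpha^2/2+\gamma$. Using $r=(1+q)\alpha$, the plain child contributes $e^{-\Lambda}$. By (6), the retreating child contributes $c_ke^{-2+k(\Lambda-2)}$. There are three cases.

- *$\bar z\le-1$.* With $\xi=e^{2-\Lambda}$, the sum is $e^{-2}(\xi+c_k\xi^{-k})$. This is at least $e^{-2}=e^{-\phi(\bar z)/2}$, because $c_k=\max_{\xi>0}\xi^k(1-\xi)$.
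- *$\bar z>-1$ and $r>1.1$.* Here $\gamma=0$, so $\Lambda\le[1-\bar z]_+^2/2=\phi(\bar z)/2$.
- *$\bar z>-1$ and $r\le1.1$.* Here $\bar z=z$, so $z>1$ by assumption. Then $\Lambda\le-\alpha^2/2+q\alpha^2/2\le0$, and the plain child contributes at least $1$. □

### A.2. Proof of Proposition 2

For $\delta\le1/2$, inequality (10) is (7) divided by $1-\delta$. Let $\delta>1/2$. We claim that for all $z$,
$$\phi\Big(\frac z{2\delta}\Big)\le\frac14+\frac{\phi(z)-(1-\delta)^2}{4\delta(1-\delta)}. \tag{14}$$
If $z\le-1$, the right side is at least $\frac14+\frac{15}4=4$. If $|z|\le1$, put $\sigma=\delta-z$. Since $1-\delta\le\delta$,
$$\Big(1-\frac z{2\delta}\Big)^2=\frac14+\frac\sigma{2\delta}+\frac{\sigma^2}{4\delta^2}\le\frac14+\frac{2(1-\delta)\sigma+\sigma^2}{4\delta(1-\delta)},$$
which is (14). The case $z>1$ follows from the case $z=1$ by monotonicity.

Apply (7) with $a=1$, centre $\mathbf c/(2\delta)$ and comparator $\mathbf u/(2\delta)$. By (14),
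$$\begin{aligned}2\ln W^{\mathbf c,\delta}(S)&\ge\frac{|S|}4-\frac{L_{\mathbf u}(S)-(1-\delta)^2|S|}{4\delta(1-\delta)}-\frac{\|\mathbf u-\mathbf c\|^2}{4\delta^2}\\&=\frac1{4\delta}\Big(|S|-\frac{L_{\mathbf u}(S)}{1-\delta}-\frac{\|\mathbf u-\mathbf c\|^2}\delta\Big).\qquad\square\end{aligned}$$

### A.3. Proof of Proposition 3

For small $\varepsilon>0$, let $\mathbf v=(0,1/\varepsilon)$, $\mathbf x_1=(\sqrt{1-\varepsilon^2},\varepsilon)$ and $\mathbf x_2=\mathbf x_3=(1,0)$. On the one-example sequence $(\mathbf x_1,+1)$, the claimed bound is $0$ at $\mathbf u=\mathbf v$. This forces $f_1\ge1$.

Now let $y_1=-1$, and let $y_2,y_3$ be independent uniform signs. Since $\phi(f)+\phi(-f)\ge2$, the forecaster's expected loss is at least $6$.

Put $\lambda=(1-\delta)/\delta\ge11$ and $\mathbf u=\mathbf v+(b,0)$. When $y_2+y_3$ equals $-2$, $0$ or $2$, take $b=-\frac4{3+\lambda}$, $-\frac2{3+\lambda}$ or $\frac2{2+\lambda}$, respectively. As $\varepsilon\to0$, the quantity $4\Sigma_{\mathbf u}+\lambda b^2$ tends in these three cases to
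$$6-\frac{16}{3+\lambda},\qquad 6-\frac4{3+\lambda},\qquad 6-\frac4{2+\lambda}.$$
Its expectation therefore tends to
$$6-\frac6{3+\lambda}-\frac1{2+\lambda}<6-\frac6{1+\lambda}=6(1-\delta),$$
where the inequality is equivalent to $\lambda^2-8\lambda-21>0$. The claimed bound equals $(4\Sigma_{\mathbf u}+\lambda b^2)/(1-\delta)$. For small $\varepsilon$ its expectation is less than $6$, so it fails on some sequence. □
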